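# Private Linear Computation Beyond MDS-PIR Capacity-Achieving Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private linear computation (PLC), a user retrieves one of several candidate linear combinations of messages from $n$ noncolluding coded databases without revealing which one. Obead, Lin, Rosnes, and Kliewer found the PLC capacity for MDS-PIR capacity-achieving storage codes. For these codes it equals the capacity of private information retrieval (PIR) with $r$ messages, where $r$ is the rank of the candidates. We give a PLC scheme for every linear storage code, with a rate determined by the generalized Hamming weights. We prove it optimal among all zero-error protocols, linear or not, for every candidate set on a strictly larger class of codes. Under explicit conditions on the parameters, it is also optimal for partially replicated MDS codes and, when some $r+1$ candidates are in general position, for a family of paired codes. On suitable paired codes the PLC capacity is strictly below the PIR capacity. More generally, the two capacities agree for every linear code if and only if the candidates, taken up to scalar multiples, are linearly independent.

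## I. Introduction

Private information retrieval [1] lets a user download a message while hiding its index from each database. Its capacity was found for replicated storage in [2] and for maximum distance separable (MDS) codes in [3]. Kumar *et al.* [4] attained the MDS rate for a wider class, the *MDS-PIR capacity-achieving codes*, and Lin *et al.* [5] proved the matching converse. For other linear codes, [5] gives achievable PIR rates.

Private linear computation [6], [7] replaces the desired message by a linear combination of the messages. Sun and Jafar [6] showed that this costs no rate for replicated storage, and [8] extended their scheme to MDS codes. Obead, Lin, Rosnes, and Kliewer [9, Thm. 4] then proved that every $[n,k]$ MDS-PIR capacity-achieving code has

$$
\mathsf C_{\rm PLC}=\frac1{\Gamma_r(k/n)},\qquad \Gamma_r(\rho)\triangleq1+\rho+\dots+\rho^{r-1}, \tag{1}
$$

where $r$ is the rank of the candidates. Later work has treated polynomial functions [10] and several simultaneous linear functions [11]. Two questions are left open by (1): what the PLC capacity is for other linear codes, and whether it always equals the PIR capacity with $r$ messages.

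We answer the first question for several families of codes, and the second in the negative.

- For every linear code we construct a PLC scheme whose rate is a function of $r$ and the generalized Hamming weights (Theorem 2).
- For *critically balanced* codes, the capacity is $1/\Gamma_r(\rho^*)$ for every candidate set, where $\rho^*$ is the largest rate of a shortened code. This class strictly contains the class in (1). We also find the capacity of two families of *two-layer* codes under explicit parameter conditions, with a general-position condition on the candidates for the second family (Theorems 1 and 3).
- For every linearly dependent set of pairwise nonproportional candidates, over any finite field, some linear code has PLC capacity strictly below its PIR capacity (Theorem 4). Relative to *linear* PIR protocols, the loss is at most a factor $2-1/r$ (Proposition 1).

To our knowledge, this is the first separation of the two capacities in this model. Its source is an entropy inequality that uses a linear relation among the candidates (Lemma 3).

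Section II gives the model and the codes. Section III contains the converse bounds, Section IV the scheme, and Section V the capacity theorem. Section VI compares PLC with PIR. Numerical results and conclusions follow in Sections VII and VIII.

## II. Preliminaries

### A. Notation

We write $[a]=\{1,\dots,a\}$, $x^+=\max\{x,0\}$, and $\Gamma_0=0$. Entropies are in $q$-ary units. For a subspace $S$ and a vector $v$, their span is $S+v$. A vector written in place of a subspace stands for its span.

### B. Problem Statement and System Model

The model is that of [9]. The messages $W^{(1)},\dots,W^{(f)}$ are independent uniform $\beta\times k$ matrices over $\mathbb F_q$. The storage code $\mathscr C$ is an $[n,k]$ linear code whose generator matrix has columns $g_1,\dots,g_n$. Database $j$ stores $W^{(l)}g_j$ for all $l\in[f]$.

For $u\in\mathbb F_q^f$, put $X^u=\sum_l u_lW^{(l)}$. The *candidates* form a set $\mathcal V$ of nonzero vectors. Proportional vectors define the same demand, so we take the candidates to be pairwise nonproportional. Let $U$ be their span and $r=\dim U$. We assume $r\ge2$. A *spanning circuit* is a set of $r+1$ candidates, any $r$ of which are linearly independent. The messages together with their sum are an example.

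To obtain $X^v$, $v\in\mathcal V$, the user sends queries $Q_1,\dots,Q_n$ that are independent of the messages. The answer $A_j$ is a function of $Q_j$ and the content of database $j$, and its length is determined by $Q_j$. We require:

- **Privacy:** the distribution of each $Q_j$ does not depend on $v$.
- **Recovery:** the user determines $X^v$ without error from the queries and answers.

Let $D$ be the expected number of downloaded symbols. The *cost* of a protocol is $\bar D=D/\beta$, and its rate is $k/\bar D$. The capacity $\mathsf C_{\rm PLC}$ is the supremum of the rates over all $\beta$ and all protocols. Our converses use only $D\ge\sum_jH(A_j|Q_j)$, so they also hold when the download is measured by entropy.

We write $\mathsf C_{\rm PIR}$ for the capacity of the same code when $f=r$ and the candidates are the unit vectors. Restricting a protocol to a basis of candidates, with the remaining data set to zero, shows that $\mathsf C_{\rm PLC}\le\mathsf C_{\rm PIR}$. Equality holds when $\mathcal V$ is linearly independent.

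### C. Background

For $T\subseteq[n]$, the subcode supported in $T$ has dimension
$$s(T)=k-\dim\operatorname{span}\{g_j:j\notin T\}.$$
The generalized Hamming weights are $d_s=\min\{|T|:s(T)\ge s\}$, $0\le s\le k$. Define

$$
E(\rho)=\max_{0\le s\le k}(s-\rho d_s),\qquad \rho^*=\max_{1\le s\le k}\frac{s}{d_s}.
$$

Thus $\rho^*\ge k/n$, and $E(\rho)=0$ exactly when $\rho\ge\rho^*$. An *information set* is a set of $k$ coordinates whose columns are independent. The following consequence of the matroid union theorem is proved in Appendix A.

**Lemma 1.** *Let $1\le\kappa\le\nu$ be integers. For a list of $\nu$ information sets, let $c_j$ count those that contain $j$. The minimum of $\sum_j(c_j-\kappa)^+$ over all such lists is $\nu E(\kappa/\nu)$.*

### D. Storage Codes

A code is *MDS-PIR capacity-achieving* [4] if some list of information sets contains every coordinate equally often.

**Definition 1.** A nonempty set $T$ is *critical* if $s(T)=\rho^*|T|$. A code is *critically balanced* if there are weights $\lambda_T\ge0$ on its critical sets and a random information set $I$ such that
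$$\Pr[j\in I]=\sum_{T\ni j}\lambda_T\qquad\text{for all }j\in[n].$$

By Lemma 1, an MDS-PIR capacity-achieving code has $\rho^*=k/n$. It is therefore critically balanced, with all the weight on $T=[n]$.

**Definition 2.** A *two-layer code* with parameters $(k,p,h,N)$, $N\ge2$, has its coordinates partitioned into $F$ and $T$. The set $F$ carries $N$ copies of each of $h$ independent columns, and $|T|=k-h+p$. We use two families.

1. A *partially replicated MDS code* is obtained from a $[k+p,k]$ MDS code by storing $h\ge1$ of its symbols $N$ times, where $1\le p<(N-1)(k-h)$.
2. The *paired code* $\mathscr P(m,K,N)$, with $m\ge3$ and $K\ge1$, has $h=K(m-1)$, $k=h+m$, and $p=m$. Take a basis of $\mathbb F_q^k$ consisting of vectors $w_a$, $a\in[m]$, and $e_{a,l}$, $a\in[m-1]$, $l\in[K]$. Put
$$z_a=\sum_{l=1}^Ke_{a,l}\quad(a<m),\qquad z_m=-\sum_{a<m}z_a.$$
The set $F$ carries $N$ copies of each $e_{a,l}$. The set $T$ carries the $m$ *pairs* of columns $w_a,\ w_a+z_a$.

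**Example 1.** Consider a partially replicated MDS code and put $t=k-h$. Then $d_s=p+s$ for $1\le s\le t$, and $d_s=p+t+N(s-t)$ for $s\ge t$. Since $t/(t+p)>1/N$,
$$\rho^*=\frac{t}{t+p}>\frac kn .$$
So the code is not MDS-PIR capacity-achieving. The layer $T$ is critical. If $h\le p$, then $|T|\ge k$, and a uniform $k$-subset of $T$ shows that the code is critically balanced.

## III. Converse Bounds

**Theorem 1.**

*(a) For a critically balanced code and any candidate set,*
$$\mathsf C_{\rm PLC}\le\frac1{\Gamma_r(\rho^*)}. \tag{2}$$

*(b) Consider a two-layer code with $h\ge p(1+N+\dots+N^{r-2})$. Suppose that either*

- *(i) it is a partially replicated MDS code, or*
- *(ii) it is a paired code with $2(m-1)(N-1)\ge N(r-1)(r+2)$, and $\mathcal V$ contains a spanning circuit.*

*Then, with $\Gamma=\Gamma_r(1/N)$,*
$$\mathsf C_{\rm PLC}\le k\left[h\Gamma+(k-h)r-\frac{p\,(r-\Gamma)}{N-1}\right]^{-1}. \tag{3}$$

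### A. General Facts

Fix a protocol and a complement of $U$ in $\mathbb F_q^f$. From now on, all entropies are divided by $\beta$. They are also conditioned on the queries and on all $X^u$ with $u$ in that complement.

For subspaces $S\subseteq U$ and $P\subseteq\mathbb F_q^k$, let
$$X[S,P]=(X^ug)_{u\in S,\,g\in P},\qquad X[S]=X[S,\mathbb F_q^k].$$
Then $A_j$ is a function of $X[U,g_j]$. We use three facts.

1. The quantity $y_j(S)=H(A_j\mid X[S])$ is an average over $Q_j$ alone. By privacy, it does not depend on the desired candidate. Writing $y_J=\sum_{j\in J}y_j$, we have $\bar D\ge y_{[n]}(0)$.
2. If $P_1,P_2,\dots$ are linearly independent subspaces, then $X[U,P_1],X[U,P_2],\dots$ are independent given $X[S]$. In particular, if the columns indexed by $J$ are independent modulo $P$, then
$$H(A_J\mid X[S],X[U,P])=y_J(S). \tag{4}$$
3. If $v\notin S$, then $H(X^v\mid X[S],X[U,P])=k-\dim P$. When $v$ is the desired candidate, recovery and the chain rule therefore give
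$$y_{[n]}(S)\ge H(A_{[n]}\mid X[S])=k+H(A_{[n]}\mid X[S+v]). \tag{5}$$

### B. Critically Balanced Codes

*Proof of Theorem 1(a).* We apply the recursion of [3], [5] to shortened codes. Let $T$ be critical and let $P=\operatorname{span}\{g_j:j\notin T\}$.

The shortened code on $T$ has rate $\rho^*$. Its subcodes are subcodes of $\mathscr C$, so it too has $E(\rho^*)=0$. By Lemma 1, it has a list of information sets containing each $j\in T$ with frequency at most $\rho^*$. Counting shows that the frequency is exactly $\rho^*$. The columns of each of these sets are independent modulo $P$.

Let the desired candidate be $v\notin S$. The answers outside $T$ are functions of $X[U,P]$, so
$$
\begin{aligned}
y_T(S)&\ge H(A_T\mid X[S],X[U,P])\\
&=s(T)+H(A_T\mid X[S+v],X[U,P])\\
&\ge s(T)+\rho^*y_T(S+v).
\end{aligned}
$$
The last step averages (4) over the list. By induction on $r-\dim S$,
$$y_T(S)\ge\rho^*|T|\,\Gamma_{r-\dim S}(\rho^*).$$

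Now apply (5) with $S=0$, and (4) with $P=0$ and the random information set of Definition 1. Since $\sum_T\lambda_T|T|=k$,
$$\bar D\ge k+\sum_T\lambda_T\,y_T(v)\ge k+k\rho^*\Gamma_{r-1}(\rho^*)=k\Gamma_r(\rho^*).\qquad\blacksquare$$

### C. Two-Layer Codes

Put $t=k-h$. For a desired candidate $v\notin S$, define
$$
\begin{aligned}
\varphi(S,v)&=H(A_F\mid X[S+v]),\\
\Omega(S,v)&=H(A_T\mid A_F,X[S+v]),\\
\Delta(S,v)&=y_T(S+v)-\Omega(S,v).
\end{aligned}
$$
Here $\varphi$ and $\Omega$ measure the interference in the two layers, and $\Delta$ is the amount that the layer $T$ saves by aligning its interference. We have

$$y_T(S)\ge t+\Omega(S,v), \tag{6}$$
$$y_T(S)+y_F(S)\ge k+\varphi(S,v)+\Omega(S,v), \tag{7}$$
$$N\varphi(S,v)\ge y_F(S+v). \tag{8}$$

For (6), note that
$$y_T(S)\ge H(A_T\mid A_F,X[S])=H(X^v\mid A_F,X[S])+\Omega(S,v),$$
and that the columns in $F$ span a space of dimension $h$. Inequality (7) is (5). Inequality (8) follows from (4), because $F$ splits into $N$ independent sets.

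Let $(v_1,\dots,v_r)$ be a random ordered basis of $U$ consisting of candidates. For $i\in[r]$, take $S=\operatorname{span}\{v_1,\dots,v_{r-i}\}$ and $v=v_{r-i+1}$. Denote the averages of $y_T(S)$, $\varphi(S,v)$, $\Omega(S,v)$, and $\Delta(S,v)$ by $Y_i$, $\varphi_i$, $\Omega_i$, and $\Delta_i$. Note that $\varphi_1=\Omega_1=0$.

**Lemma 2.** *Assume $h\ge p(1+N+\dots+N^{r-2})$. Suppose that*
$$\Delta_i\le\frac ph\,\varphi_i+\alpha_i(Y_1-t),\qquad 2\le i\le r, \tag{9}$$
*where $\alpha_i\ge0$ and $\sum_{i=2}^r\alpha_i\le1-1/N$. Then*
$$\bar D\ge h\Gamma+tr-\frac{p(r-\Gamma)}{N-1}.$$

*Proof.* Put $\xi_i=Y_i-t-\Omega_i$, which is nonnegative by (6), and $\xi=\sum_{i<r}\xi_i$. For $i\ge2$,
$$\Omega_i=Y_{i-1}-\Delta_i=t+\Omega_{i-1}+\xi_{i-1}-\Delta_i.$$
Summing, and using (9) with $Y_1-t=\xi_1\le\xi$, gives
$$\Omega_r\ge(r-1)t+\frac\xi N-\frac ph\sum_{i=2}^r\varphi_i. \tag{10}$$

By (7) and (8), $N\varphi_{i+1}\ge h+\varphi_i-\xi_i$ for $i<r$. Write
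$$\varphi_i=h\,\frac{1-N^{1-i}}{N-1}+\epsilon_i.$$
Then $\epsilon_1=0$ and $\epsilon_i\le N\epsilon_{i+1}+\xi_i$. With $\eta=\epsilon_r+\xi/N$, iteration gives $\epsilon_i\le N^{r-i}\eta$ for all $i\in[r]$. The case $i=1$ shows that $\eta\ge0$.

Finally, (7) with $S=0$ and (10) give
$$
\bar D\ge k+\varphi_r+\Omega_r\ge h\Gamma+tr-\frac{p(r-\Gamma)}{N-1}+\eta\Bigl(1-\frac ph\sum_{i=2}^rN^{r-i}\Bigr).
$$
The last term is nonnegative. $\blacksquare$

For paired codes, (9) comes from the next lemma, which is proved in Appendix B.

**Lemma 3.** *For a paired code and a desired candidate $v\notin S$,*
$$\Delta(S,v)\le\frac{y_T(S+v)}{2m}+\frac{\varphi(S,v)}K. \tag{11}$$
*Moreover, let $u_1,\dots,u_i$, $i\ge2$, be a basis of $U$ modulo $S$, and put $S_c=S+\operatorname{span}\{u_l:l\ne c\}$. If $v\notin S_c$ for every $c\in[i]$, then*
$$(m-1)\Delta(S,v)\le\sum_{c=1}^i\bigl(y_T(S_c)-m\bigr)+\frac mK\,\varphi(S,v). \tag{12}$$

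*Proof of Theorem 1(b).* In case (i), take any ordered basis of candidates and condition on $X[S+v]$. Since $h\ge p$, the columns in $T$ are independent, so $\Delta=I(A_T;A_F)$.

Split $A_F$ into $h$ groups, one for each replicated column. The groups are independent and their entropies sum to $\varphi$. By the MDS property, $A_T$ is independent of any $h-p$ groups taken together. Hence $I(A_T;A_F)$ is at most the entropy of the remaining $p$ groups. Choosing those of smallest entropy gives (9) with $\alpha_i=0$.

In case (ii), let $(v_1,\dots,v_{r+1})$ be a uniformly random ordering of the spanning circuit. At level $i$, apply (12) with $(u_1,\dots,u_i)=(v_{r-i+2},\dots,v_{r+1})$. Each $S_c$ is spanned by a uniform $(r-1)$-subset of the circuit, so $y_T(S_c)$ has average $Y_1$. Since $t=m$ and $p/h=m/(K(m-1))$, we obtain (9) with $\alpha_i=i/(m-1)$. By hypothesis,
$$\sum_{i=2}^r\alpha_i=\frac{(r-1)(r+2)}{2(m-1)}\le1-\frac1N.$$

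In both cases Lemma 2 gives (3). $\blacksquare$

## IV. Private Linear Computation From Arbitrary Linear Codes

**Theorem 2.** *For every linear code, every candidate set of rank $r$, and every rational $\rho\in(0,1)$, there is a linear PLC protocol with fixed answer lengths and cost*
$$\bar D=k\,\Gamma_r(\rho)+E(\rho)\,\frac{r-\Gamma_r(\rho)}{1-\rho}. \tag{13}$$

For PIR and $E(\rho)=0$, this is the cost of Protocol A in [5, Thm. 5]. Our scheme takes its rounds and information sets from [4], [9]. Its signed sums are those of Sun and Jafar [6], written with the Koszul differential. The additional step is to read some rows in full when a database runs out of side information. This permits $\rho<\rho^*$.

### A. Query Generation

*1) Pieces.* For $x\in\mathbb F_q^\beta$ and $u\in U$, database $j$ can compute $\langle x\otimes u\rangle_j=x^{\mathsf T}X^ug_j$. Extend this notation linearly to all $\zeta\in\mathbb F_q^\beta\otimes U$. The vector $\langle\zeta\rangle=(\langle\zeta\rangle_j)_{j\in[n]}$ is a codeword.

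Define $\partial:\Lambda^\tau U\to\Lambda^{\tau-1}U\otimes U$ on the exterior powers of $U$ by
$$\partial(u_1\wedge\dots\wedge u_\tau)=\sum_{l=1}^\tau(-1)^{l-1}(u_1\wedge\dots\wedge\widehat{u_l}\wedge\dots\wedge u_\tau)\otimes u_l,$$
where the hat marks an omitted factor.

A *$\tau$-piece* is an injective linear map $\iota:\Lambda^{\tau-1}U\to\mathbb F_q^\beta$. Database $j$ answers it with the $\binom r\tau$ symbols $\langle(\iota\otimes\mathrm{id})\partial\omega\rangle_j$, where $\omega$ runs through a fixed public basis of $\Lambda^\tau U$. By linearity, the user learns this symbol for every $\omega\in\Lambda^\tau U$. In particular, a $1$-piece reveals $\langle x\otimes u\rangle_j$ for one $x$ and all $u$.

*2) Blocks.* Write $\rho=\kappa/\nu$ and take information sets $I_1,\dots,I_\nu$ that attain the minimum in Lemma 1. For each $\tau\in[r]$, create
$$n_\tau=\kappa^{r-\tau}(\nu-\kappa)^{\tau-1}$$
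*blocks* of round $\tau$, each of dimension $\binom{r-1}{\tau-1}$. The dimensions sum to $\beta=\nu^{r-1}$. List the blocks in order of their rounds and assign $I_1,\dots,I_\nu$ to them cyclically. Let $I(b)$ be the set assigned to block $b$.

*3) Side information.* Fix a database $j$ and a round $\tau\ge2$. Match as many round-$\tau$ blocks $b$ with $j\in I(b)$ as possible to distinct round-$(\tau-1)$ blocks $b'$ with $j\notin I(b')$.

The two rounds together contain $\nu\cdot n_{\tau-1}/\kappa$ consecutive blocks, and $n_{\tau-1}/\kappa$ is an integer. So $j$ belongs to the information sets of exactly $c_jn_{\tau-1}/\kappa$ of them. The number of round-$\tau$ blocks with $j\in I(b)$ left unmatched is therefore
$$\Bigl(\frac{c_jn_{\tau-1}}\kappa-n_{\tau-1}\Bigr)^+=\frac{(c_j-\kappa)^+}{\nu-\kappa}\,n_\tau. \tag{14}$$
Round-$1$ blocks with $j\in I(b)$ count as unmatched. Nothing so far depends on the desired candidate.

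*4) Query assembly.* Given $v$, choose a decomposition $U=\mathbb F_qv\oplus U'$. Choose a uniformly random isomorphism
$$\bigoplus_b\iota_b:\ \bigoplus_b\Lambda^{\tau(b)-1}U'\longrightarrow\mathbb F_q^\beta,$$
where $\tau(b)$ is the round of $b$. For each block $b$ of round $\tau$ and each $j\in I(b)$, send database $j$ the following.

- If $b$ is unmatched at $j$, send one $1$-piece for the image under $\iota_b$ of each vector in a basis of $\Lambda^{\tau-1}U'$.
- If $b$ is matched to $b'$ at $j$, send the $\tau$-piece
$$\omega+v\wedge\omega'\ \longmapsto\ \iota_b(\omega)+\iota_{b'}(\omega'),\qquad \omega\in\Lambda^{\tau-1}U',\ \ \omega'\in\Lambda^{\tau-2}U'.$$

Pieces are sent in a fixed order, as matrices with respect to public bases.

**Example 2.** Take the $[5,3]$ code $(x,x,y,z,x+y+z)$, $r=2$, and $\rho=1/2$. Use $I_1=\{1,3,4\}$ and $I_2=\{2,3,5\}$. There are two blocks, each one row after a random change of basis. Databases 1, 3, and 4 each return two symbols of the first row. Databases 2 and 5 each return one difference, involving the desired function on the second row and an undesired function on the first. Database 3 has no side information available, so it also returns two symbols of the second row. The rate is $6/10$.

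### B. Recovery of the Desired Function

We show by induction on $\tau$ that, for each block $b$ of round $\tau$, the user learns the codewords
$$\langle\iota_b(\omega)\otimes v\rangle\quad(\omega\in\Lambda^{\tau-1}U'),\qquad\langle(\iota_b\otimes\mathrm{id})\partial\omega''\rangle\quad(\omega''\in\Lambda^\tau U'). \tag{15}$$
It suffices to find their coordinates $j\in I(b)$.

If $b$ is unmatched at $j$, the $1$-pieces give both kinds. Otherwise, let $\iota$ be the $\tau$-piece sent for $b$. It gives the second kind directly, and
$$(\iota\otimes\mathrm{id})\,\partial(v\wedge\omega)=\iota_b(\omega)\otimes v-(\iota_{b'}\otimes\mathrm{id})\,\partial\omega .$$
The codeword of the last term is known from round $\tau-1$. Cancelling it gives the first kind.

The images of the $\iota_b$ span $\mathbb F_q^\beta$, so the codewords in (15) determine $X^v$.

### C. Privacy

The list of piece types sent to database $j$ does not depend on $v$. Each block is used at most once at $j$: either $j$ lies in its information set, or it serves as side information for at most one block. Hence the pieces sent to $j$ combine into one injective linear map from a fixed space into $\mathbb F_q^\beta$.

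The distribution of this map is invariant under $\mathrm{GL}_\beta(\mathbb F_q)$, which acts transitively on such maps. The query is thus uniform over them, whatever $v$ is.

### D. Achievable PLC Rate

At one database, a matched block of round $\tau$ costs $\binom r\tau$ symbols and an unmatched one costs $r\binom{r-1}{\tau-1}$. The two numbers agree for $\tau=1$. By (14),
$$D=k\sum_{\tau=1}^rn_\tau\binom r\tau+\frac{\sum_j(c_j-\kappa)^+}{\nu-\kappa}\sum_{\tau=1}^rn_\tau\left[r\binom{r-1}{\tau-1}-\binom r\tau\right].$$
The binomial theorem gives $\sum_\tau n_\tau\binom r\tau=\beta\,\Gamma_r(\rho)$ and $\sum_\tau n_\tau\binom{r-1}{\tau-1}=\beta$. With Lemma 1, this yields (13) and proves Theorem 2. $\blacksquare$

## V. PLC Capacity

**Theorem 3.** *Under the hypotheses of Theorem 1(a),*
$$\mathsf C_{\rm PLC}=\frac1{\Gamma_r(\rho^*)}.$$
*Under the hypotheses of Theorem 1(b), with $\Gamma=\Gamma_r(1/N)$,*
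$$\mathsf C_{\rm PLC}=k\left[h\Gamma+(k-h)r-\frac{p\,(r-\Gamma)}{N-1}\right]^{-1}.$$

*Proof.* The upper bounds are Theorem 1. For the first formula, use Theorem 2 with $\rho=\rho^*$. If $\rho^*=1$, download $r$ independent candidates from one information set instead.

For the second formula, choose $N$ information sets as follows. The $l$-th contains the $l$-th copy of each replicated column and $t=k-h$ coordinates of $T$. Together they must cover $T$. For a partially replicated MDS code this is possible because $Nt\ge t+p$. For a paired code, use the columns $w_a+z_a$ in the first set and the columns $w_a$ in the others.

Lemma 1 then gives $NE(1/N)\le(N-1)t-p$. By Theorem 2 with $\rho=1/N$,
$$\bar D\le k\Gamma+\Bigl(t-\frac p{N-1}\Bigr)(r-\Gamma)=h\Gamma+tr-\frac{p(r-\Gamma)}{N-1}.\qquad\blacksquare$$

The first formula contains (1). By Example 1, the two formulas cover partially replicated MDS codes whenever $h\le p$ or $h\ge p(1+N+\dots+N^{r-2})$. For $r=2$ this is all of them.

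## VI. Linear Computation Versus Retrieval

**Theorem 4.** *Let $\mathbb F_q$ be any finite field.*

*(a) Under the hypotheses of Theorem 1(b)(ii), if $N\ge2m+1$, then $\mathsf C_{\rm PLC}<\mathsf C_{\rm PIR}$.*

*(b) A set $\mathcal V$ of pairwise nonproportional candidates satisfies $\mathsf C_{\rm PLC}=\mathsf C_{\rm PIR}$ for every linear code over $\mathbb F_q$ if and only if it is linearly independent.*

### A. A PIR Scheme for Paired Codes

**Lemma 4.** *On $\mathscr P(m,K,N)$, PIR with $r$ messages is possible at cost*
$$h\,\Gamma_r(1/N)+m\,\Gamma_r(\sigma),\qquad\sigma=1-\frac1{2m}.$$

*Proof.* The code on $F$ has $N$ disjoint information sets. Theorem 2 therefore retrieves the $e_{a,l}$-components of the desired message at cost $h\Gamma_r(1/N)$. These determine its $z_a$-components.

On $T$ we treat two rows at a time, using random queries in the style of [12]. There are $2m$ slots.

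- Give each undesired message an independent uniform slot and row, the same at all databases of $T$.
- For the desired message, assign the slots to the databases by a uniform bijection. Give the two databases of each pair the two rows in a uniformly random order.

For each nonempty slot, a database returns the sum of the symbols assigned to it. Each database sees an independent uniform slot and row for every message, so the protocol is private. Its expected answer length is $2m(1-\sigma^r)=\Gamma_r(\sigma)$. The cost per row on $T$ is thus $m\Gamma_r(\sigma)$.

In each slot, exactly one database includes a desired symbol. The parity check $\sum_a\bigl((w_a+z_a)-w_a\bigr)=0$ cancels the undesired messages and reveals that symbol. Since the $z_a$-components are known, pair $a$ supplies the $w_a$-component of both rows. Repeating the two parts up to a common number of rows completes the protocol. $\blacksquare$

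### B. Proof of Theorem 4

(a) Compare Theorem 3 with Lemma 4. It suffices to observe that
$$r-\Gamma_r(\sigma)=\sum_{i=1}^{r-1}(1-\sigma^i)\ \ge\ \frac{r-1}{2m}\ \ge\ \frac{r-1}{N-1}\ >\ \frac{r-\Gamma}{N-1}.$$

(b) Equality for independent candidates was noted in Section II-B. Otherwise, choose a minimal dependent subset $u_0,\dots,u_c$, where $c\ge2$. Extend $u_1,\dots,u_c$ to a basis of candidates, and let $S$ be spanned by this basis without $u_1$ and $u_2$. Then $\dim S=r-2$, and $u_0,u_1,u_2$ are pairwise independent modulo $S$.

Take the code $\mathscr P(3,K,N)$, so that $h=2K$ and $\sigma=5/6$. We claim that every PLC protocol has
$$\bar D\ge h+3\Gamma_r(\sigma)+\frac{\sigma^{r-2}}2-\frac{3r^2}K. \tag{16}$$
This is clear if $\bar D>k+3r$. Otherwise, (7) gives $\varphi(S',v)\le\varphi(0,v)\le3r$ for all $S'$ and all candidates $v\notin S'$. Put $\varepsilon=3r/K$.

Apply (12) with $i=2$ three times, letting each of $u_0,u_1,u_2$ be the desired candidate. Adding the results gives
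$$2\sum_{l=0}^2\Delta(S,u_l)\le2\sum_{l=0}^2\bigl(y_T(S+u_l)-3\bigr)+9\varepsilon.$$
Hence $\Omega(S,u_l)\ge3-\frac32\varepsilon$ for some $l$.

By (11) and (6), for candidates $v\notin S'$ and $v'\notin S'+v$,
$$\Omega(S',v)\ge\sigma\,y_T(S'+v)-\varepsilon\ge\sigma\bigl(3+\Omega(S'+v,v')\bigr)-\varepsilon.$$
List a basis of $S$ consisting of candidates, followed by $u_l$, and let $v_1$ be the first vector of the list. Applying the last inequality $r-2$ times gives
$$\Omega(0,v_1)\ge3\sum_{i=1}^{r-2}\sigma^i+3\sigma^{r-2}-r\varepsilon.$$
Since $\bar D\ge h+3+\Omega(0,v_1)$ and $3(1-\sigma)=1/2$, this proves (16).

By Lemma 4, PIR costs at most $h+3\Gamma_r(\sigma)+2K/(N-1)$. Choose first $K$ and then $N$ so that $3r^2/K$ and $2K/(N-1)$ are both below $\sigma^{r-2}/4$. This cost is then strictly smaller than the bound (16). $\blacksquare$

### C. A Bound on the Loss

Call a PIR protocol *linear* if database $j$ returns symbols $\langle\zeta\rangle_j$ for tensors $\zeta$ specified by its query. Uniform masking, as in [1], limits the loss relative to such protocols.

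**Proposition 1.** *On any linear code, a linear PIR protocol for $r$ messages with rate $R$ yields a PLC protocol with rate at least $R/(2-1/r)$ for every candidate set of rank $r$.*

*Proof.* Let $L_j\subseteq\mathbb F_q^\beta\otimes\mathbb F_q^r$ be the span of the tensors requested from database $j$. Its distribution does not depend on the desired message. With $e_1,\dots,e_r$ the unit vectors, write
$$L_j\cap(\mathbb F_q^\beta\otimes e_\theta)=R_{j,\theta}\otimes e_\theta.$$
These subspaces of $L_j$ are linearly independent. So for some $\theta$, the expectation of $\sum_j\dim R_{j,\theta}$ is at most $D/r$.

Whatever $v$ is desired, generate the PIR queries for this $\theta$. Let $\Psi:\mathbb F_q^\beta\otimes\mathbb F_q^r\to\mathbb F_q^\beta\otimes U$ send $x\otimes e_\theta$ to $x\otimes v$ and be a uniformly random linear map on the other summands. From database $j$, request a basis of $R_{j,\theta}\otimes U$. Also request $\Psi(\zeta)$ for $\zeta$ in a basis of a complement of $R_{j,\theta}\otimes e_\theta$ in $L_j$. Given $L_j$, the latter tensors are independent and uniform, so the query is private.

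The user learns $\langle\Psi(\zeta)\rangle_j$ for all $\zeta\in L_j$. These are the PIR answers for $r$ virtual messages, the $\theta$-th of which is $X^v$. The PIR decoder is correct for all message values, so it returns $X^v$. The download is at most $D+(r-1)D/r$. $\blacksquare$

## VII. Numerical Results

The codes below exist over every finite field. The rate $1/\Gamma_r(\rho^*)$ is the best rate of Protocol A in [5]. The last column evaluates (1), which does not apply to these codes.

| Code | $[n,k]$ | $r$ | $1/\Gamma_r(\rho^*)$ | $\mathsf C_{\rm PLC}$ | $1/\Gamma_r(k/n)$ |
|---|---|---|---|---|---|
| Partially replicated MDS, $(k,p,h,N)=(3,1,1,2)$ | $[5,3]$ | 3 | $9/19$ | $9/19$ | $25/49$ |
| Partially replicated MDS, $(k,p,h,N)=(5,1,3,2)$ | $[9,5]$ | 3 | $9/19$ | $1/2$ | $81/151$ |
| $\mathscr P(4,2,9)$, at least three candidates | $[62,10]$ | 2 | $2/3$ | $45/64$ | $31/36$ |

For the last code, Lemma 4 gives $\mathsf C_{\rm PIR}\ge12/17\approx0.706$. Adding the single candidate $W^{(1)}+W^{(2)}$ to the two messages lowers the capacity to $45/64\approx0.703$. Further combinations of the two messages do not lower it again.

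## VIII. Conclusion

We extended the PLC capacity theorem of [9] to critically balanced codes and, under explicit conditions, to two families of two-layer codes. For general linear codes, the rank of the candidates does not determine the capacity: every dependent set of pairwise nonproportional candidates loses rate on some code.

We have not found the capacity of every linear code, and (13) is not always optimal. For the direct sum of the $[3,2]$ and $[2,1]$ MDS codes with $r=2$, its minimum is $5$, while treating the summands separately costs $29/6$. Partially replicated MDS codes with $p<h<p(1+N+\dots+N^{r-2})$ are also not settled here.

## Appendix A: Proof of Lemma 1

Every information set meets $T$ in at least $s(T)$ coordinates. Thus
$$\nu s(T)\le\sum_{j\in T}c_j\le\kappa|T|+\sum_j(c_j-\kappa)^+.$$
Since $E(\rho)=\max_T\bigl(s(T)-\rho|T|\bigr)$, this gives the lower bound.

The matroid union theorem [13, Ch. 42] states that the largest union of $\nu$ independent sets of a matroid on a ground set $M$ has size
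$$\min_{A\subseteq M}\bigl(\nu\operatorname{rank}(A)+|M\setminus A|\bigr).$$
Apply it to $\kappa$ copies of each column. The minimum is attained by a set containing all or none of the copies of each column, so it equals
$$\min_T\bigl(\nu(k-s(T))+\kappa|T|\bigr)=\nu k-\nu E(\kappa/\nu).$$
We obtain $\nu$ independent sets of coordinates with this total size, in which each coordinate occurs at most $\kappa$ times. Completing them to information sets adds $\nu E(\kappa/\nu)$ occurrences. $\blacksquare$

## Appendix B: Proof of Lemma 3

Write $\Delta$, $\Omega$, and $\varphi$ for their values at $(S,v)$. Fix a pair $a\in[m]$. Let $B$ consist of its two answers, and let $B'$ consist of the other answers in $T$. Put
$$Z=X[U,z_a],\qquad \delta_a=I(B;Z\mid X[S+v]).$$
For a subspace $R\subseteq U$, let $y(R)=H(B\mid X[R])$. By (4), this is the sum of $y_j(R)$ over the pair.

Let $P$ be the hyperplane spanned by all the basis vectors in Definition 2 except $w_a$. It contains $z_a$ and all columns outside the pair. The variable $B$ is a function of $X[U,w_a]$ and $Z$, and $X[U,w_a]$ is independent of $X[U,P]$ given any $X[R]$. Hence
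$$B\ -\ Z\ -\ X[U,P]\quad\text{is a Markov chain given }X[R]. \tag{17}$$

*Step 1: Bounding $\Delta$ by $\delta_a$.* In this step, condition on $X[S+v]$. The columns of $B'$ are independent, so $H(B)+H(B')=y_T(S+v)$. The chain rule for $\Omega$ gives
$$\Delta=I(B';A_F)+I(B;B',A_F).$$
The second term is at most $I(B;X[U,P])$, which equals $\delta_a$ by (17).

For the first term, split $A_F$ into $K$ groups according to the second index of the columns $e_{\cdot,l}$. The groups are independent and their entropies sum to $\varphi$. The columns of $B'$ are independent modulo the columns of any $K-1$ groups. Thus $I(B';A_F)$ is at most the entropy of any one group, and
$$\Delta\le\delta_a+\varphi/K. \tag{18}$$

Each answer in $B$ is by itself independent of $Z$. So $\delta_a$ is at most the entropy of either answer, and $\delta_a\le y(S+v)/2$. Averaging (18) over $a$ proves (11).

*Step 2: Using recovery.* From here on, condition on $X[S]$, and put
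$$b=I(B;X^v)=y(S)-y(S+v).$$
The variables $B$ and $X[U,P]$ determine all answers, and hence $X^v$. Therefore
$$H(B\mid X[U,P])=1+H(B\mid X[U,P],X^v).$$
By (17), this says that $H(B\mid Z)=1+y(S+v)-\delta_a$. Equivalently,
$$I(B;Z)=b-1+\delta_a. \tag{19}$$

*Step 3: Using the linear relation.* Let $Z_c=X[S_c,z_a]$. Since $S_c+v=U$, the variables $Z_c$ and $X^v$ determine $Z$. Hence
$$\delta_a=I(B;Z_c\mid X^v)\le I(B,X^v;Z_c)\le I(B;Z_c)+I(X^v;X[S_c]\mid B).$$
The variables $X^v$ and $X[S_c]$ are independent, and together they determine $B$. The last term therefore equals
$$I(X^v;B\mid X[S_c])-I(X^v;B)=y(S_c)-b.$$
This gives
$$\delta_a\le I(B;Z_c)+y(S_c)-b. \tag{20}$$

Given $X[S]$, the variable $Z$ consists of the $i$ independent components $X^{u_l}z_a$, and $Z_c$ omits the $c$-th. Han's inequality [14] states that $\sum_cH(Z_c\mid B)\ge(i-1)H(Z\mid B)$. Without the conditioning on $B$, equality holds by independence. Consequently,
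$$\sum_{c=1}^iI(B;Z_c)\le(i-1)\,I(B;Z).$$

Sum (20) over $c$ and use (19):
$$i\delta_a\le(i-1)(b-1+\delta_a)+\sum_cy(S_c)-ib.$$
Rearranging gives
$$\delta_a\le\sum_{c=1}^i\bigl(y(S_c)-1\bigr)+1-b. \tag{21}$$

*Step 4: Summing over the pairs.* The terms $1-b$ sum to $m-y_T(S)+y_T(S+v)$, which is at most $\Delta$ by (6). From (18) and (21),
$$m\Delta\le\sum_{a=1}^m\delta_a+\frac mK\varphi\le\sum_{c=1}^i\bigl(y_T(S_c)-m\bigr)+\Delta+\frac mK\varphi .$$
This is (12). $\blacksquare$
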